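\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs,stmaryrd}
\usepackage[colorlinks]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\uN}{\underline{\mathbb{N}}}
\newcommand{\uQ}{\underline{\mathbb{Q}}}
\newcommand{\uQp}{\underline{\mathbb{Q}_{\ge0}}}
\newcommand{\uQk}{\underline{\mathbb{Q}^k}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tw}{\mathsf{T}}
\newcommand{\mk}{\mathsf{f}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXPSPACE}{\mathsf{EXPSPACE}}
\newcommand{\meet}{\mathsf{meet}}
\newcommand{\shift}{\mathsf{shift}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\add}{\mathsf{add}}
\newcommand{\outp}{\mathsf{output}}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
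\DeclareMathOperator{\WT}{WT}
\DeclareMathOperator{\CC}{CC}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\title{Codiagnosability of labeled automata with rational weights: the complexity of every fixed observation architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\bf Abstract}
Zhang and Raisch proved that diagnosability of a labeled automaton with weights in $\Q$ or $\Q^k$ is $\coNP$-complete when there is a single observer. In this paper, we extend their theorem to any fixed number of noncommunicating observers, and determine the complexity of the resulting \emph{codiagnosability} problem for every fixed observation architecture.

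More precisely, an \emph{architecture} lists the sets that may occur as the set of observers of an event. It always includes the empty set, and weights are written in binary. If the architecture is a chain under inclusion, the problem remains $\coNP$-complete over $\Q^k$. For every other architecture, it is $\PSPACE$-complete for nonnegative scalar weights and undecidable over $\Q^k$ with $k\ge2$. Over $\Q$, it is decidable if and only if the union of any two incomparable members of the architecture is comparable with every member. If this condition holds and there are $r\ge1$ distinct such unions, the problem is $(r-1)$-$\EXPSPACE$-complete, where $0$-$\EXPSPACE$ means $\PSPACE$.

\section{Introduction}

\subsection{Background}

A partially observed discrete-event system is \emph{diagnosable} if each fault can be inferred from the outputs within a bounded delay \cite{Sampath}. The outputs are often collected at several sites that do not communicate. The system is then called \emph{codiagnosable} if each fault is inferred within a bounded delay by at least one site \cite{Debouk,Qiu}.

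In a weighted automaton, an observer who sees an event also reads the weight accumulated so far. A nonnegative weight can stand for time, a signed weight for a position on a line, and a vector for several such quantities. With several observers, the accumulated weight is sampled at different events by different sites. We study how the cost of verification depends on the pattern of this sampling.

\subsection{Literature review}

\emph{Labeled finite-state automata.}
Diagnosability is decidable in polynomial time \cite{Jiang}, and so is codiagnosability for a fixed number of observers \cite{Qiu}. When the number of observers is part of the input, the problem is $\PSPACE$-complete \cite{Cassez}.

\emph{Labeled timed automata.}
Diagnosability \cite{Tripakis} and codiagnosability \cite{Cassez} are $\PSPACE$-complete. Yan and Zhang \cite{YanZhang} obtained $\coNP$-completeness for real-time automata with one observer. Decentralized diagnosis of automata with constant transition durations was studied in \cite{Miao}. In all these models, the observed quantity is a scalar that never decreases.

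\emph{Labeled weighted automata.}
Unambiguous max-plus automata were treated in \cite{Lai}. The closest work to ours is that of Zhang and Raisch \cite{ZR}, whose model and notion of diagnosability we adopt. Building on the concurrent composition of \cite{Zhang22}, they characterized diagnosability over progressive dioids, and proved that it is $\coNP$-complete over the dioids $\uQ$ and $\uQk$, with hardness already over $\uN$. Their method uses the fact that the two paths being compared have equal weights after each observation, so that no weight has to be remembered from one observation to the next. This fails with several observers. We know of no earlier decidability result for several observers with signed or vector weights.

\emph{Counter systems.}
We use several ideas from this area. Our upper bound for chains follows the elimination of Kleene stars from linear arithmetic by Piskac and Kuncak \cite{PK}, which Haase and Zetzsche \cite{HZ} extended to nested stars and related to nested zero tests. Storing a counter as the difference of two clocks is known from \cite{HOW,FJ}. Our space upper bounds use the bounds of Atig et al.\ \cite{Atig} on Parikh images of one-counter languages. Our space lower bounds iterate a technique of G\"oller and Lohrey \cite{GL}, who combined Chinese remaindering with the serializability of $\PSPACE$.

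\subsection{Contribution of the paper}

An architecture is the family of sets of observers by which an event may be seen, including the empty set. It is \emph{nested} if it is a chain. It is \emph{tame} if the union of any two incomparable members is comparable with every member, and its \emph{rank} is the number of such unions. Our main result (Theorem~\ref{thm:main}) is the classification in Table~\ref{tab}. The $\coNP$-completeness theorem of \cite{ZR} concerns the single nested architecture $\{\emptyset,\{1\}\}$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
dioid & nested & tame of rank $r\ge1$ & not tame\\
\midrule
$\uN$, $\uQp$ & $\coNP$-complete & $\PSPACE$-complete & $\PSPACE$-complete\\[3pt]
$\uQ$ & $\coNP$-complete & $(r-1)$-$\EXPSPACE$-complete & undecidable\\[3pt]
$\uQk$, $k\ge2$ & $\coNP$-complete & undecidable & undecidable\\
\bottomrule
\end{tabular}
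\caption{Codiagnosability for a fixed architecture, with weights in binary.}
\label{tab}
\end{table}

\begin{enumerate}
\item We define a concurrent composition for several observers and derive from it a necessary and sufficient condition for codiagnosability over these dioids (Theorem~\ref{thm:cc}).
\item We extend the $\coNP$ upper bound of \cite{ZR} to every fixed nested architecture. For these architectures we also show that the optimal diagnosis delay is at most exponential and can be computed with an $\NP$ oracle (Theorem~\ref{thm:nested}).
\item We show that the $\coNP$ bound extends to no other architecture unless $\NP=\PSPACE$ (Theorem~\ref{thm:nonneg}). The matching $\PSPACE$ upper bound for nonnegative weights is in essence that of \cite{Cassez}; we include a short proof for the present definition.
\item We identify all undecidable cases (Theorem~\ref{thm:undec}), and prove matching upper and lower bounds for every tame architecture over $\uQ$ (Theorem~\ref{thm:tame}). Each additional unit of rank costs exactly one exponential.
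\end{enumerate}

Our results cover the dioids for which \cite{ZR} gives complexity bounds. We do not treat arbitrary progressive dioids.

Section~\ref{sec:pre} contains the preliminaries. Section~\ref{sec:def} defines codiagnosability, Section~\ref{sec:cc} introduces the concurrent composition, and Section~\ref{sec:main} establishes the classification. Section~\ref{sec:conc} concludes. The two longest proofs are in the appendices.

\section{Preliminaries}
\label{sec:pre}

\subsection{Notation}

We write $\N=\{0,1,\dots\}$, $\Z_+=\N\setminus\{0\}$, and $\llb i,j\rrb=\{i,\dots,j\}$. The unit vectors of $\Z^k$ are $u_1,\dots,u_k$. For a vector $x$, $x[1]$ is its first coordinate and $\|x\|$ its maximum norm. Two sets are \emph{comparable} if one contains the other.

Put $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-$\EXPSPACE$ consists of the problems decidable in space $\exp_j(p(n))$ for some polynomial $p$. It is closed under complement and, by Savitch's theorem, equals its nondeterministic version. Hardness refers to polynomial-time many-one reductions.

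\subsection{Semilinear sets}

For $X\subseteq\Z^d$, let $X^*$ be the set of finite sums of elements of $X$, including $0$. A \emph{linear set} is a set $b+Y^*$, given by a \emph{base} $b$ and a finite set $Y$ of \emph{periods}.

Consider a finite directed graph whose edges are labeled by subsets of $\Z^d$. A \emph{path sum} from $p$ to $q$ is obtained by following a possibly empty walk from $p$ to $q$ and adding, at each step, an element of the label of the edge taken.

\begin{lemma}[\cite{Pottier}]\label{lem:pottier}
Consider a system $Mx=b$ of $r$ equations in $s$ unknowns over $\N$, where the entries of $M$ and $b$ are integers of absolute value at most $N$. Every solution is the sum of one solution and finitely many solutions of $Mx=0$, all with entries at most $(1+(s+1)N)^r$.
\end{lemma}

\begin{lemma}[\cite{ES}]\label{lem:es}
Let $Y\subseteq\Z^d$ with $\|y\|\le N$ for all $y\in Y$, where $N\ge1$. Every element of $Y^*$ belongs to $Y_0^*$ for some $Y_0\subseteq Y$ with $|Y_0|\le2d\log_2(4dN)$.
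\end{lemma}

Call a family of sets $X_w\subseteq\Z^{d(w)}$, indexed by strings $w$, \emph{$\NP$-presented} if there is a nondeterministic polynomial-time machine that, on input $w$, outputs a linear set on each accepting branch, and the union of these sets is $X_w$. We omit the index. The next lemma is a form of the argument in \cite{PK,HZ}.

\begin{lemma}\label{lem:np}
The following sets are $\NP$-presented.
\begin{enumerate}[(1)]
\item $\{x\mid\exists y\,\varphi(x,y)\}$, where $\varphi$ is a polynomial-size conjunction of linear equations over $\Z$ and membership constraints in $\NP$-presented sets, and unions of polynomially many such sets.
\item $X^*$, where $X$ is $\NP$-presented.
\item The set of path sums from $p$ to $q$ in a polynomial-size graph with $\NP$-presented labels.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Guess a member of the union, and obtain a linear set for each membership constraint by running its machine. Writing integer variables as differences gives a linear system over $\N$. Guess a solution and polynomially many homogeneous solutions, all of polynomial bit length. Check them, and output the image in the variables $x$ of the linear set they define. By Lemmas~\ref{lem:pottier} and~\ref{lem:es}, every solution is covered.

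(2) Guess two lists $J_1,J_2$ of polynomially many accepting branches for $X$, with outputs $b_j+Y_j^*$. Output the linear set with base $\sum_{j\in J_1}b_j$ and periods $\bigcup_{j\in J_1}Y_j\cup\{b_j\mid j\in J_2\}$. It is contained in $X^*$.

Conversely, let $x=\sum_{j\in J}(b_j+y_j)$ with $y_j\in Y_j^*$. By Lemma~\ref{lem:es}, $\sum_{j\in J}y_j$ is generated by polynomially many periods. Form $J_1\subseteq J$ by choosing, for each of them, one index $j$ such that $Y_j$ contains it. By the same lemma, $\sum_{j\in J\setminus J_1}b_j$ is generated by polynomially many of the $b_j$, and these give $J_2$.

(3) Let $X_e$ be the label of edge $e$. Guess the set of edges used, and check that each of them is reachable from $p$ within this set. For these edges require $n_e\ge1$ and $(x_e,n_e)\in(X_e\times\{1\})^*$, and require the $n_e$ to satisfy the flow equations of a walk from $p$ to $q$. By Euler's theorem, the resulting values $\sum_e x_e$ are exactly the path sums. Now apply (2) and (1).
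\end{proof}

\subsection{Labeled automata over dioids}

The max-plus dioids $\uN$, $\uQp$, $\uQ$, and $\uQk$ of \cite{ZR} are obtained by adjoining $-\infty$ to $\N$, $\Q_{\ge0}$, $\Q$, and $\Q^k$. Their multiplication is $+$, and their order $\preceq$ is the usual one, lexicographic for vectors. For the three scalar dioids we put $k=1$. An element $t\ne-\infty$ is \emph{eventually dominant} exactly when $t[1]>0$.

A \emph{labeled automaton with $m$ observers} over one of these dioids is a tuple
\[
\A=(Q,E,\Delta,Q_0,\mu,\Sigma,\ell_1,\dots,\ell_m).
\]
Here $Q$, $E$, and $\Sigma$ are finite sets of states, events, and labels, $\Delta\subseteq Q\times E\times Q$ is the set of transitions, and $Q_0$ is the set of initial states. The map $\mu$ gives each transition a weight other than $-\infty$, and $\ell_i:E\to\Sigma\cup\{\epsilon\}$ is the labeling function of observer $i$. As in \cite{ZR}, initial weights are taken to be $0$. Weights are written in binary. Multiplying them by a common denominator only rescales the delays defined below, so we assume that they lie in $\Z^k$.

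The weight $\WT(\pi)$ of a path $\pi$ is the sum of the weights of its transitions. Suppose that $\pi$ has events $e_1,\dots,e_n$ and that its first $j$ transitions have total weight $t_j$. The \emph{observation} $O_i(\pi)$ is the sequence of pairs $(\ell_i(e_j),t_j)$ with $\ell_i(e_j)\ne\epsilon$. A state is \emph{stuck} if no transition of nonzero weight can be reached from it.

\subsection{Observation architectures}

The \emph{view} of an event $e$ is $v(e)=\{i\mid\ell_i(e)\ne\epsilon\}$.

\begin{definition}
An \emph{architecture} is a family $\Hc$ of subsets of $\llb1,m\rrb$, $m\ge1$, that contains $\emptyset$ and has union $\llb1,m\rrb$. An automaton \emph{has architecture $\Hc$} if $v(e)\in\Hc$ for all events $e$. A \emph{join} is a union of two incomparable members of $\Hc$, and the \emph{rank} of $\Hc$ is the number of distinct joins. The architecture is \emph{tame} if every join is comparable with every member of $\Hc$, and \emph{nested} if its rank is $0$.
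\end{definition}

\begin{example}
Observers who see the same events through different labels form a nested architecture. So does a hierarchy in which each observer sees all events seen by the next. The architectures $2^{\{1,2\}}$ and $\{\emptyset,\{1,2\},\{1,3\},\{2,3\}\}$ are tame of rank $1$, whereas $\{\emptyset,\{1\},\{2\},\{3\}\}$ is not tame. The empty set together with the sets $\llb1,2j-2\rrb\cup\{2j-1\}$ and $\llb1,2j-2\rrb\cup\{2j\}$, $j\in\llb1,r\rrb$, is tame of rank $r$.
\end{example}

\begin{lemma}\label{lem:joins}
The joins of a tame architecture form a chain. If $U$ is a join and $U\subsetneq A\cup B$ for incomparable $A,B\in\Hc$, then $U\subseteq A\cap B$.
\end{lemma}

\begin{proof}
Let $U$ and $A\cup B$ be joins. Each of $A,B$ is comparable with $U$. We cannot have $A\subseteq U\subseteq B$ or $B\subseteq U\subseteq A$. Hence $A\cup B\subseteq U$ or $U\subseteq A\cap B$.
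\end{proof}

\section{The definition of codiagnosability}
\label{sec:def}

Let $E_f\subseteq E$ be the set of faulty events. A path is \emph{normal} if it contains no faulty event.

\begin{definition}\label{def:codiag}
An eventually dominant $t$ is a \emph{diagnosis delay} of $\A$ if the following holds. Let $\pi$ be a path from $Q_0$ whose last event is faulty, and let $\pi'$ be a continuation of $\pi$ that has weight $\succ t$ or ends in a stuck state. Then there is an observer $i$ for which no normal path $\pi_i$ from $Q_0$ satisfies both
\begin{enumerate}[(i)]
\item $O_i(\pi_i)=O_i(\pi\pi')$, and
\item $\WT(\pi_i)\succeq\WT(\pi)+t$ or $\pi_i$ ends in a stuck state.
\end{enumerate}
The automaton is \emph{($E_f$-)codiagnosable} if it has a diagnosis delay.
\end{definition}

For $m=1$, this is the $E_f$-diagnosability of \cite{ZR}.

An \emph{ambiguity} consists of a path $\pi_0=\pi\pi'$ from $Q_0$, where $\pi$ ends with a faulty event, and normal paths $\pi_1,\dots,\pi_m$ from $Q_0$ with $O_i(\pi_i)=O_i(\pi_0)$. Put $h(\pi_i)=+\infty$ if $\pi_i$ ends in a stuck state, and $h(\pi_i)=\WT(\pi_i)[1]$ otherwise. Define the downward closed set
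\[
\Lambda=\{d\in\Z\mid\text{some ambiguity has }h(\pi_i)\ge\WT(\pi)[1]+d\text{ for all }i\in\llb0,m\rrb\}.
\]

\begin{lemma}\label{lem:lambda}
Let $\delta=\sup(\Lambda\cup\{0\})$. Every $t$ with $t[1]>\delta$ is a diagnosis delay, and no $t$ with $t[1]<\delta$ is. In particular, $\A$ is codiagnosable if and only if $\Lambda$ is bounded above.
\end{lemma}

\begin{proof}
If an eventually dominant $t$ is not a diagnosis delay, the negation of Definition~\ref{def:codiag} gives an ambiguity with $h(\pi_i)\ge\WT(\pi)[1]+t[1]$ for all $i$. Weights are integral, so $\lceil t[1]\rceil\in\Lambda$ and $t[1]\le\delta$. Conversely, an ambiguity witnessing some $d>t[1]$ violates the definition for $t$, because the order is lexicographic.
\end{proof}

We call $\delta$ the \emph{optimal delay}.

\begin{example}\label{ex:run}
Let $\A$ consist of the two paths
\[
q_0\xrightarrow{f/0}q_1\xrightarrow{a/2}q_2\xrightarrow{b/-1}q_3,\qquad
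q_0\xrightarrow{u/0}q_4\xrightarrow{a/2}q_5\xrightarrow{b/1}q_3
\]
and a loop $u/1$ at $q_3$. The state $q_0$ is initial and $f$ is faulty. Observer $1$ sees only $a$, and observer $2$ sees only $b$. Observer $1$ reads $(a,2)$ on both paths and never detects the fault. Observer $2$ reads $(b,1)$ on the first path and $(b,3)$ on the second. So in every ambiguity $\pi_0$ stops before $b$, and $\A$ is codiagnosable with $\delta=2$.
\end{example}

\section{The notion of concurrent composition}
\label{sec:cc}

The composition in \cite{ZR} is a finite automaton that synchronizes a faulty path with a normal one. We synchronize $m+1$ paths and keep their accumulated weights, which we regard as positions in $\Z^k$.

\begin{definition}
The \emph{concurrent composition} $\CC(\A)$ has components $i\in I=\llb0,m\rrb$. Each is a finite graph whose edges are either \emph{moves}, labeled by vectors, or are labeled by \emph{actions}. The actions are the events $e$, with \emph{participants} $S(e)=v(e)\cup\{0\}$, and a \emph{mark} $\mk$, with $S(\mk)=\{0\}$. All intermediate states below are fresh.
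\begin{enumerate}[(1)]
\item Component $0$ has two copies of $Q$. In each copy, a transition $q\xrightarrow{e/g}q'$ is represented by the move $g$ followed by the action $e$. If $e\in E_f$, the sequence $g,e,\mk$ also leads from $q$ in the first copy to $q'$ in the second.
\item Component $i\ge1$ has one copy of $Q$. A normal transition $q\xrightarrow{e/g}q'$ is represented by the move $g$ if $\ell_i(e)=\epsilon$. Otherwise it is represented by the move $g$ followed by any action $e'\in E$ with $\ell_i(e')=\ell_i(e)$.
\item Each component has a \emph{start state}, with zero moves to $Q_0$. It has an \emph{end state}, with loops $-u_1,\pm u_2,\dots,\pm u_k$, which is entered by a zero move from any state of $Q$. From a stuck state, a zero move also leads to a \emph{waiting state}, which has a loop $u_1$ and a zero move to the end state. Component $0$ starts in its first copy and takes these exits only from its second.
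\end{enumerate}
A configuration gives each component a state and a position in $\Z^k$. A move is made by one component and adds its label to the position of that component. An action is executed simultaneously by all its participants, and only when they are at the same position.
\end{definition}

Let $V\subseteq I$ be nonempty, and let $p,q$ be tuples of states of the components in $V$. A \emph{$V$-run from $p$ to $q$} uses only these components, and only actions all of whose participants are in $V$. It starts in $p$ with all components of $V$ at position $0$, and ends in $q$ with all of them at one position, called its \emph{displacement}. Runs can be translated to any other common starting position. Define
\begin{align*}
D_V(p,q)&=\{x\mid\text{some $V$-run from $p$ to $q$ has displacement }x\},\\
F_V(p,q)&=\{(y,x)\mid\text{some such run with displacement $x$ executes $\mk$ at position }y\}.
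\end{align*}
Let $F$ be the set $F_I$ for the tuples of start states and end states.

\begin{theorem}\label{thm:cc}
We have $\Lambda=\{x[1]-y[1]\mid(y,x)\in F\}$. Hence $\A$ is codiagnosable if and only if $x[1]-y[1]$ is bounded above on $F$.
\end{theorem}

\begin{proof}
In an $I$-run from the start states to the end states, component $0$ traces a path $\pi\pi'$ of $\A$, split at the mark, and $y=\WT(\pi)$. Component $i\ge1$ traces a normal path $\pi_i$. The actions shared by $0$ and $i$ match the transitions of these two paths that $i$ sees, with equal labels and equal accumulated weights. So the paths form an ambiguity. After leaving $Q$, a component can increase its first coordinate only if it left from a stuck state. Thus $x[1]\le h(\pi_i)$ for all $i$, and $x[1]-y[1]\in\Lambda$.

Conversely, take an ambiguity witnessing $d\in\Lambda$, and let component $0$ follow $\pi_0$, executing the mark after $\pi$. Before each action $e$, advance every $i\in v(e)$ along $\pi_i$ through the move of the next transition seen by $i$. Since $O_i(\pi_i)=O_i(\pi_0)$, the action is enabled. At the end, let every component finish its path and use the waiting and end states to reach $\WT(\pi)+du_1$.
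\end{proof}

In Example~\ref{ex:run}, component $0$ is ready for the action $b$ at position $1$ after the mark, whereas component $2$ can execute $b$ only at position $3$. This is how the composition records that observer $2$ detects the fault.

For a single component, $D_{\{i\}}(p,q)$ is a set of path sums in its graph, where actions with participant set $\{i\}$ count as zero moves and other actions are deleted. The sets $F_{\{i\}}$ are empty for $i\ne0$, and
\begin{equation}\label{eq:F0}
F_{\{0\}}(p,q)=\bigcup_{p'\xrightarrow{\mk}q'}\{(y,y+x)\mid y\in D_{\{0\}}(p,p'),\ x\in D_{\{0\}}(q',q)\}.
\end{equation}
For larger sets we use the following lemma. All participant sets belong to $\Hc^+=\{S\cup\{0\}\mid S\in\Hc\}$. The joins of $\Hc^+$ are those of $\Hc$ with $0$ added.

\begin{lemma}\label{lem:split}
Let $\Hc$ be tame, and suppose that $\{0\}\subsetneq V\subseteq I$ is not a join of $\Hc^+$. Then some $W$ with $0\in W\subsetneq V$ contains every member of $\Hc^+$ that is strictly contained in $V$. Put
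\[
X(p,q)=D_W(p|_W,q|_W)\cap\bigcap_{i\in V\setminus W}D_{\{i\}}(p_i,q_i).
\]
Form a graph on the state tuples of $V$, with an edge labeled $X(p,q)$ from each $p$ to each $q$, and an edge labeled $\{0\}$ for each execution of an action with participant set $V$. Then $D_V(p,q)$ is the set of path sums from $p$ to $q$, and
\begin{equation}\label{eq:FV}
\begin{split}
F_V(p,q)=\bigcup_{p',q'}\{(x'+y,\,x'+x+x'')\mid{}&x'\in D_V(p,p'),\ x''\in D_V(q',q),\\[-6pt]
&x\in X(p',q'),\ (y,x)\in F_W(p'|_W,q'|_W)\}.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Among the members and joins of $\Hc^+$ strictly contained in $V$, choose a maximal set $W$. Suppose that a member $S\subsetneq V$ is not contained in $W$. Then $S$ and $W$ are incomparable, so $W$ is not a join by tameness. Hence $W\in\Hc^+$, and $S\cup W$ is a join. It differs from $V$, which contradicts maximality.

Now cut a $V$-run at the actions with participant set $V$. In each piece, the components of $W$ perform a $W$-run and the others move alone, all with the same displacement. The mark lies within one of the pieces. Conversely, any such pieces combine into a $V$-run.
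\end{proof}

\section{The complexity of verifying codiagnosability}
\label{sec:main}

\begin{theorem}\label{thm:main}
Fix an architecture $\Hc$ and one of the dioids $\uN$, $\uQp$, $\uQ$, $\uQk$. The problem of verifying $E_f$-codiagnosability of an automaton with architecture $\Hc$ and weights in binary has the complexity given in Table~\ref{tab}. All lower bounds hold for deterministic automata.
\end{theorem}

This is the combination of Theorem~\ref{thm:nested}, Corollary~\ref{cor:conp}, and Theorems~\ref{thm:nonneg}, \ref{thm:undec}, and~\ref{thm:tame} below. From now on $\Hc$ is fixed, and $n$ denotes the size of the input.

\subsection{Nested architectures}

\begin{theorem}\label{thm:nested}
Let $\Hc$ be nested. Codiagnosability over $\uQk$ is in $\coNP$, even if $k$ is part of the input. If $\A$ is codiagnosable, then its optimal delay is at most $2^{n^{O(1)}}$ and can be computed in polynomial time with an $\NP$ oracle.
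\end{theorem}

\begin{proof}
By Lemma~\ref{lem:np} and \eqref{eq:F0}, the sets $D_{\{i\}}$ and $F_{\{0\}}$ are $\NP$-presented. There are no joins, so Lemma~\ref{lem:split} leads from $I$ down to $\{0\}$ in at most $m$ steps. Each step involves polynomially many state tuples, because $m$ is fixed. A bounded number of applications of Lemma~\ref{lem:np} therefore shows that $F$ is $\NP$-presented. By Theorem~\ref{thm:cc}, so is $\Lambda$.

Thus $\Lambda$ is the union of finitely many linear sets, each produced by a branch of a nondeterministic polynomial-time machine. It is unbounded above if and only if one of these sets has a positive period, which is an $\NP$ condition. If none has, every element of $\Lambda$ is at most the largest base, which has polynomial bit length. Membership in $\Lambda$ is in $\NP$ by Lemma~\ref{lem:np}(1), so binary search finds $\delta$.
\end{proof}

\subsection{A common reduction for the lower bounds}

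A \emph{program} has a \emph{head} at position $x_0$ and \emph{markers} at positions $x_1,\dots,x_m$, all initially $0$. It is a finite graph with a source and a target, whose edges carry instructions of three kinds:
\begin{itemize}
\item a move $g$, which adds $g$ to $x_0$;
\item $\meet(S)$ with $\emptyset\ne S\in\Hc$, which sets $x_j:=x_0$ for all $j\in S$;
\item $\meet(S,i,g)$ with $i\in S\in\Hc$, which does the same but is enabled only if $x_0=x_i+g$.
\end{itemize}
The program is \emph{over} $\N$, $\Z$, or $\Z^k$ if all constants $g$ lie in that set. Loops of unit moves let the head \emph{move freely}; over $\N$ this means forward by any amount.

\begin{lemma}\label{lem:prog}
From a program over $\N$, $\Z$, or $\Z^k$, one can construct in polynomial time a deterministic automaton with architecture $\Hc$ and weights in the same set that is codiagnosable if and only if the program cannot reach its target.
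\end{lemma}

\begin{proof}
Give every transition its own event, and call it \emph{silent} if its view is $\emptyset$. From the single initial state, silent transitions of weight $0$ lead into disjoint parts $0,\dots,m$.

Part $0$ is the graph of the program. A move becomes a silent transition of that weight. A meeting instruction for $S$ becomes a transition of weight $0$ and view $S$, which every member of $S$ labels by that instruction. The only faulty transition is silent, has weight $0$, and leaves the target. It is followed by a chain of transitions of weight $0$, one for each nonempty view $S\in\Hc$, labeled $\#$ by all members of $S$. The chain ends in a silent loop of weight $u_1$.

Part $j\ge1$ is entered at a hub. For each meeting instruction whose set $S$ contains $j$, there is a cycle through the hub. It begins with a silent gadget, of weight $g$ if the instruction is $\meet(S,j,g)$, and of freely chosen weight otherwise. It ends with a transition of weight $0$ and view $S$, which $j$ labels by the instruction and the other members of $S$ label $\bot$. The hub can also be left through a silent gadget of freely chosen weight, followed by a chain of transitions of weight $0$, one for each view containing $j$. These are labeled $\#$ by $j$ and $\bot$ by the other members of the view. This chain also ends in a silent loop of weight $u_1$.

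Suppose that the program reaches its target. Follow this execution in part $0$, take the fault and the chain, and repeat the loop. Observer $j$ has a normal path in part $j$ with the same observation, whose gadgets take the successive values of $x_0-x_j$. Over $\N$, these values are nonnegative. Repeating the final loops shows that $\Lambda$ is unbounded.

Conversely, suppose that $1\in\Lambda$. No state after the fault is stuck, so the faulty path of a witnessing ambiguity reaches the final loop. Every observer $j$ therefore sees $\#$. A normal path on which $j$ sees $\#$ must run through part $j$. This forces the weight between consecutive observations of $j$ to obey every instruction $\meet(S,j,g)$ along the faulty path. So the path to the target is a legal execution.
\end{proof}

\begin{corollary}\label{cor:conp}
For every architecture, codiagnosability over $\uN$ is $\coNP$-hard.
\end{corollary}

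\begin{proof}
As in \cite{ZR}, we use the subset sum problem. For an instance $n_1,\dots,n_s,N$, move successively by $0$ or $n_j$ for $j=1,\dots,s$, and then execute $\meet(S,1,N)$ for some $S\in\Hc$ containing $1$.
\end{proof}

\subsection{Nonnegative weights}

\begin{theorem}\label{thm:nonneg}
If $\Hc$ is not nested, codiagnosability over $\uN$ and over $\uQp$ is $\PSPACE$-complete.
\end{theorem}

\begin{proof}
``$\PSPACE$-membership'': Delete the end states of $\CC(\A)$, and subdivide every move $g\ge1$ into $g$ unit moves. Form a graph on the state tuples whose edges are zero moves, actions, and \emph{ticks}. In a tick, all components make a unit move together. Each node has a description of polynomial length. We claim that $\Lambda$ is unbounded if and only if walks from the start tuple can contain arbitrarily many ticks after the mark.

Along a walk, all positions are equal. Suppose that it has $d$ ticks after the mark. Discard from each component the transition of $\A$ that it has not yet completed, if any. This gives an ambiguity witnessing $d-g_{\max}\in\Lambda$, where $g_{\max}$ is the largest weight.

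Conversely, let $1\le d\in\Lambda$. Take the run in the proof of Theorem~\ref{thm:cc}, with the mark at $y$, and omit the end states. Every component reaches position at least $y+d$, and positions never decrease. For $x=0,1,\dots,y+d-1$, execute the zero moves and actions at position $x$ in their original order, and then all unit moves from $x$ to $x+1$ as one tick. This preserves the order within each component and gives $d$ ticks after the mark.

It thus suffices to search for a cycle that contains a tick and is reachable after the mark. This takes nondeterministic polynomial space.

``$\PSPACE$-hardness'': Choose incomparable $A,B\in\Hc$, with $a\in A\setminus B$ and $b\in B\setminus A$. Let $M=2^s$. We store $s$ bits in the number $c=x_b-x_a\in\llb0,M-1\rrb$, keeping the head at $x_b$. For $|z|<M$ and $G\subseteq\llb0,M-1\rrb$, consider the sequence
\[
\text{move freely;}\quad\meet(A,a,M);\quad\text{move by an element of }G;\quad\meet(B,b,M+z).
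\]
The first meeting is always possible, since $x_a+M\ge x_b$. The second is possible exactly when $c+z\in G$, and then $c$ becomes $c+z$.

Let $G$ be the set of $s$-bit numbers in which bit $j$ has a prescribed value. A move by an element of $G$ needs only $O(s)$ edges. With $z=0$ the sequence tests bit $j$, and with $z=\pm2^j$ it changes a bit whose value is known. So a program over $\N$ of polynomial size can simulate a polynomial-space Turing machine on a given input. Apply Lemma~\ref{lem:prog}.
\end{proof}

\subsection{The undecidable cases}

For programs over $\Z^k$, $k\ge1$, and $A,B,a,b$ as in the last proof, define the following abbreviations:
\begin{align*}
\shift_a(g)&:\quad\text{move freely; }\meet(A,a,g),\\
\shift_b(g)&:\quad\text{move freely; }\meet(B,b,g),\\
\test(G)&:\quad\shift_a(0);\text{ move by an element of }G;\ \meet(B,b,0).
\end{align*}
The first adds $g$ to $x_a$, leaves $x_b$ unchanged, and ends with the head at $x_a$. The second is symmetric. The third changes neither $x_a$ nor $x_b$, and is possible exactly when $x_b-x_a\in G$.

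\begin{theorem}\label{thm:undec}
Codiagnosability is undecidable
\begin{enumerate}[(1)]
\item over $\uQk$, $k\ge2$, if $\Hc$ is not nested;
\item over $\uQ$, if $\Hc$ is not tame.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:prog}, it suffices to simulate two-counter machines, whose halting problem is undecidable \cite{Minsky}.

(1) Keep the counters in the first two coordinates of $x_b-x_a$, and update them by $\shift_b$. Test whether the first is zero or positive with $G=\{0\}\times\Z^{k-1}$ or $G=\Z_+\times\Z^{k-1}$, and likewise for the second.

(2) Choose incomparable $A,B\in\Hc$, a member $C$ incomparable with $A\cup B$, and $c\in C\setminus(A\cup B)$. We can choose $a\in A\setminus B$, $b\in B\setminus A$, and $d\in B\setminus C$ such that
\begin{equation}\label{eq:choice}
a\in C\quad\text{or}\quad d=b.
\end{equation}
Indeed, suppose that an element of the symmetric difference of $A$ and $B$ lies outside $C$. After possibly exchanging $A$ and $B$, it lies in $B\setminus A$, and we take it as $b=d$. Otherwise $a\in C$ for any choice of $a$, and any $d\in(A\cup B)\setminus C$ lies in $A\cap B$.

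Following \cite{Minsky}, represent counter values $i,j$ by $z=2^i3^j$. We store this number as $z=x_d-x_c$. A move by $1$ followed by $\meet(B)$ initializes it. Before each operation, execute
\[
\text{move freely; }\meet(C,c,0);\quad\text{if }a\notin C,\ \meet(A);\quad\text{move freely; }\meet(B,d,0).
\]
If $\meet(A)$ is used, then $d=b\notin A$ by \eqref{eq:choice}. So this sequence preserves $x_c$ and $x_d$, and establishes $x_a=x_c$ and $x_b=x_c+z$.

Now $\test(\Z\setminus\beta\Z)$, with $\beta=2$ or $3$, tests a counter for zero. To multiply $z$ by $\alpha/\beta$, repeat the pair $\shift_a(\alpha)$, $\shift_b(\alpha-\beta)$ any number $l$ of times, and then execute $\test(\{0\})$. This succeeds exactly when $z=l\beta$, in which case $x_b=x_c+l\alpha$. Both operations use only $A$ and $B$, so they preserve $x_c$. Both end with a meeting of $B$, which sets $x_d=x_b$. Hence the first preserves $z$, and the second replaces $z$ by $\alpha z/\beta$, provided that $\beta$ divides $z$. The factors $2,3,1/2,1/3$ give the increments and decrements.
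\end{proof}

\subsection{Signed scalar weights and tame architectures}

\begin{theorem}\label{thm:tame}
If $\Hc$ is tame of rank $r\ge1$, codiagnosability over $\uQ$ is $(r-1)$-$\EXPSPACE$-complete.
\end{theorem}

\begin{proof}
The upper bound is proved in Appendix~\ref{app:upper}, and the lower bound in Appendix~\ref{app:lower}.
\end{proof}

The reason for the tower is as follows. Once the runs of smaller sets of components have been summarized by their displacements, the components of a join behave like a machine with one counter. Its displacement sets are unions of arithmetic progressions. The next join can test its own counter against all these progressions, and their common period is exponentially larger than the individual ones.

\begin{corollary}
With two observers and no restriction on their labeling functions, codiagnosability is $\PSPACE$-complete over $\uQ$ and undecidable over $\underline{\Q^2}$. With three such observers, it is undecidable over $\uQ$.
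\end{corollary}

\section{Conclusion}
\label{sec:conc}

We determined the complexity of codiagnosability for every fixed architecture over $\uN$, $\uQp$, $\uQ$, and $\uQk$. Unless $\NP=\PSPACE$, the $\coNP$ bound of Zhang and Raisch holds precisely for the nested architectures. For the other architectures, nonnegative weights give $\PSPACE$-completeness and vector weights give undecidability. Signed scalar weights give a decidable problem exactly in the tame case, where the rank determines the complexity. We have not settled the complexity of nested architectures when the number of observers is part of the input, or the case of other progressive dioids.

\appendix

\section{Proof of the upper bound in Theorem~\ref{thm:tame}}
\label{app:upper}

Throughout this appendix, $k=1$ and $\Hc$ is tame. ``Bounded'' and $O(1)$ refer to constants that depend only on $\Hc$. We write $\Tw_j$ for any quantity that is at most $\exp_j(n^{O(1)})$. For $j\ge1$, we have $\Tw_j^{O(1)}=\Tw_j$ and $\Tw_j!=\Tw_{j+1}$ in this sense.

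A set \emph{has norm at most $N$} if it is a finite union of linear sets whose bases and periods have maximum norm at most $N$. A set $X\subseteq\Z$ is \emph{$P$-periodic} if, for $|x|\ge P$, membership of $x$ depends only on the sign of $x$ and on $x\bmod P$. Such a set has norm at most $2P$, and is $P'$-periodic for every positive multiple $P'$ of $P$. All size parameters below are taken to be at least $2$.

\begin{lemma}\label{lem:norm}\leavevmode
\begin{enumerate}[(a)]
\item Let $\varphi(x,y)$ have a bounded number of integer variables, and be a conjunction of a bounded number of linear equations with bounded coefficients and membership constraints in sets of norm at most $N$. Then $\{x\mid\exists y\,\varphi\}$ has norm $N^{O(1)}$, and each of its elements $x$ has a witness $y$ with $\|y\|\le(N+\|x\|)^{O(1)}$.
\item Consider a one-counter automaton with $\nu$ states, unit counter updates and zero tests, whose transitions carry weights in $\{-1,0,1\}^d$, with $d$ bounded. The set of weights of accepting runs has norm $\nu^{O(1)}$. Each such weight $x$ is attained by a run of length $(\nu+\|x\|)^{O(1)}$.
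\item A set $X\subseteq\Z$ of norm at most $N$ is a union of sets $b+p\N$ with $|p|\le N$ and $|b|\le3N^3$. In particular, it is $(4N^3)!$-periodic.
\item Consider a graph with $\nu$ nodes whose labels are subsets of $\Z$ of norm at most $N$. Its sets of path sums have norm $(\nu N)^{O(1)}$. Each path sum $x$ can be obtained from summands whose absolute values total $(\nu N+|x|)^{O(1)}$.
\item If all labels in (d) are $P$-periodic, then all sets of path sums are $P'$-periodic for a common $P'\le(\nu P)^{O(\nu)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose a linear set for each membership constraint. It has $N^{O(1)}$ periods, since the dimension is bounded. We obtain a system over $\N$ with a bounded number of equations and $N^{O(1)}$ unknowns, to which Lemma~\ref{lem:pottier} applies. For the witness, first add equations fixing $x$.

(b) Let each transition read its weight as a letter. By \cite[Theorem~8]{Atig}, a one-counter automaton with $\nu$ states over a fixed alphabet has the same Parikh image (set of vectors of letter counts) as a finite automaton with $\nu'=\nu^{O(1)}$ states. In an accepting walk of the latter, keep the first visit to each state, and delete simple cycles from the stretches between and after these visits. What remains has length $O(\nu'^2)$ and visits the same states, so the deleted cycles can be reinserted any number of times. Hence the Parikh image has norm $\nu^{O(1)}$. The weight of a run is a linear function of its letter counts, and its length is their sum. Apply (a).

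(c) Let $x=b_0+s\in b_0+Y^*\subseteq X$, where $s=\sum_{y\in Y}\lambda_yy$. The case $s=0$ is trivial, and by symmetry we may assume $s>0$. Choose a positive $p\in Y$ and put $s'=\sum_y(\lambda_y\bmod p)y$. Then $|s'|\le2N^3$ and $s'\equiv s\pmod p$. If $s\ge s'$, then $x\in b_0+s'+p\N\subseteq X$. Otherwise $|x|\le3N^3$, and we use the set $x+0\N$.

(d) Merge parallel edges. Replace each of the progressions from (c) by a path with an attached cycle, using weights in $\{-1,0,1\}$. The new graph has $(\nu N)^{O(1)}$ nodes. Apply (b), without using the counter.

(e) By (d), all sets of path sums have norm at most some $N=(\nu P)^{O(1)}$. For a node $v$, let $c_v$ be the least positive path sum from $v$ to $v$, or $1$ if there is none. Define $c'_v$ likewise from the absolute values of negative sums. By (c), both are at most $3N^3$. Put $R=P\prod_vc_vc'_v$.

Let $X$ be a set of path sums, and consider a walk with sum $x\ge\nu P$. Either a summand is at least $P$, or a node of the walk lies on a closed walk with positive sum. Indeed, if neither holds, deleting cycles does not decrease the sum and leaves fewer than $\nu$ summands, each less than $P$. In both cases $x+R\in X$, by increasing the summand or by inserting closed walks. Hence, for all sufficiently large $x$, we have $x\in X$ if and only if $x+R\in X$.

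By (c), membership of any $x>3N^3$ is unchanged by adding multiples of $N!$. So the equivalence holds for all $x>3N^3$. Negative values are symmetric, and we can take $P'=4N^3R$.
\end{proof}

\begin{proposition}\label{prop:bounds}
Let $V\subseteq I$ be a singleton or contain $0$, and let $\rho$ be the number of joins of $\Hc^+$ contained in $V$.
\begin{enumerate}[(i)]
\item All sets $D_V(p,q)$ and $F_V(p,q)$ have norm at most $N=\Tw_{\max(\rho,1)}$.
\item Each element $z$ of one of these sets is realized by a $V$-run in which all positions have absolute value at most $(N+\|z\|)^{O(1)}$.
\item All sets $D_V(p,q)$ are $P$-periodic for a common $P=\Tw_{\rho+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $|V|$; the depth of the induction is bounded. References (a)--(e) are to Lemma~\ref{lem:norm}. When $\rho\ge1$, (iii) follows from (i) by (c).

For a singleton, the claims follow from (d), (e), and (a) applied to \eqref{eq:F0}.

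Suppose that $|V|\ge2$ and $V$ is not a join, and use Lemma~\ref{lem:split}. By induction and (a), the labels $X(p,q)$ have norm $\Tw_{\max(\rho,1)}$. So (d) gives (i) for $D_V$. It also gives (ii), when each summand is expanded into runs by induction. Then (a) and \eqref{eq:FV} give (i) and (ii) for $F_V$. If $\rho=0$, the labels are $P$-periodic for a common $P=\Tw_1$, and the graph has polynomially many nodes. So (e) gives (iii).

It remains to treat a join $V$. Here $\rho\ge1$, and every proper subset of $V$ contains at most $\rho-1$ joins. By induction, all sets $D_W$ and $F_W$, for $W\subsetneq V$ a singleton or containing $0$, have norm $\Tw_\rho$. Moreover, these sets $D_W$ are $P$-periodic for a common $P=\Tw_\rho$.

\medskip\noindent\emph{Step 1: selecting meetings.}
Take a $V$-run. Its \emph{meetings} are its action occurrences, together with two virtual meetings of all of $V$ at the beginning and at the end. Two meetings, with participant sets $S$ and $S'$, are \emph{linked through $W$} if $0\in W\subseteq S\cap S'$, $W\ne V$, and $W$ contains the participants of every meeting strictly between them. Adjacent meetings are linked through $\{0\}$.

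Choose a shortest subsequence from the first meeting to the last in which consecutive meetings are linked. Let $S_0,\dots,S_L$ be its participant sets and $y_0,\dots,y_L$ its positions. Let meetings $l-1$ and $l$ be linked through $W_l$. Call $l$ a \emph{cut} if $l=0$ or $S_{l-1}\cup S_l=V$. Note that $L$ is a cut.

\medskip\noindent\emph{Step 2: consecutive cuts are at most $2m$ apart.}
Let $U$ be the largest join strictly contained in $V$, if there is one (Lemma~\ref{lem:joins}). No $S_l$ is contained in $U$. Otherwise, take a maximal stretch of consecutive such sets. It has a neighbor on each side, since $S_0=S_L=V$, and both neighbors contain $U$ by tameness. All meetings of the run between these neighbors have their participants in $U$. So the neighbors are linked through $U$, contradicting minimality.

If $S_{l-1}$ and $S_l$ are incomparable, their union is therefore a join within $V$ that lies in no smaller join. It equals $V$. Hence, when $l$ is not a cut, $S_{l-1}$ and $S_l$ are comparable proper subsets of $V$.

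If neither $l$ nor $l+1$ is a cut, we cannot have $S_{l-1}\supseteq S_l\subseteq S_{l+1}$, since meetings $l-1$ and $l+1$ would be linked through $S_l$. So along a stretch without cuts the sets strictly increase, then stay equal at most once, and then strictly decrease. Their sizes lie in $\llb1,m\rrb$. Such a stretch thus has at most $2m-1$ indices.

\medskip\noindent\emph{Step 3: constraints on the selected positions.}
Record the states in which each participant enters and leaves each selected meeting. For $l\ge1$,
\begin{equation}\label{eq:skeleton}
y_l-y_{l-1}\in D_{W_l}(\cdot,\cdot),\qquad
y_l-y_{l(i)}\in D_{\{i\}}(\cdot,\cdot)\quad\text{for }i\in S_l\setminus W_l.
\end{equation}
Here $l(i)$ is the last selected meeting before $l$ in which $i$ participates. The omitted arguments are the recorded states on leaving the earlier meeting and on entering meeting $l$.

The first constraint holds by the definition of a link. For the second, note that $i\notin W_j$ for all $j$ with $l(i)<j\le l$, because $W_j\subseteq S_j$. So $i$ takes part in no action between the two meetings.

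Conversely, any sequence of meetings with sets $W_l\subseteq S_{l-1}\cap S_l$ and positions satisfying \eqref{eq:skeleton} expands to a $V$-run. For each $l$ in turn, execute the $W_l$-run, then the runs of the components in $S_l\setminus W_l$, and then the meeting.

\medskip\noindent\emph{Step 4: two registers suffice.}
At a cut $l\ge1$, the latest selected meeting of each component is $l$ or $l-1$. Define a machine whose control state records $S_l$ and the states in which the components left these meetings. Its two registers hold $(y_{l-1},y_l)$, and initially hold $(0,0)$.

A transition of the machine is a \emph{block} of at most $2m$ meetings ending at a cut, with all actions, states, and sets $W_l$ specified. A block that ends with the last virtual meeting leads to a terminal control state. There are $n^{O(1)}$ control states and blocks. By Steps 2 and 3, $D_V(p,q)$ is the set of final values of the second register.

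Regard the two old and the two new register values as four distinct variables. A block relates them through the constraints \eqref{eq:skeleton} and equalities, with all other positions quantified existentially. There are boundedly many variables. Each constraint says that a difference of two variables lies in a $P$-periodic set.

\medskip\noindent\emph{Step 5: one counter suffices.}
Sort the variables of a block. Classify each gap between neighbors by its value if it is less than $P$, and by its residue modulo $P$ otherwise. The order and these classes determine whether each constraint holds. Indeed, a difference is, up to sign, a sum of gaps, which is either known exactly or is at least $P$ with known residue. Once the order and the classes are fixed, the gaps vary independently.

After projection to the four register variables, the relation of a block is thus a union of $P^{O(1)}$ relations of the form
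\[
z_2-z_1\in G_1,\qquad z_3-z_2\in G_2,\qquad z_4-z_3\in G_3.
\]
Here $z_1,\dots,z_4$ list the four variables in some order, and each $G_j$ is $\{c\}$ or $c+P\N$ with $0\le c=O(P)$.

Each such relation can be executed in the two registers themselves. In the table, $z':=z+G$ adds an element of $G$ to the register holding $z$, which afterwards holds $z'$. The two remaining cases are mirror images of the last two rows.
\begin{center}\small
\begin{tabular}{cl}
\toprule
old values & operations\\
\midrule
$z_1,z_4$ & $z_2:=z_1+G_1$;\ \ $z_3:=z_4-G_3$;\ \ test $z_3-z_2\in G_2$\\
$z_2,z_3$ & test $z_3-z_2\in G_2$;\ \ $z_1:=z_2-G_1$;\ \ $z_4:=z_3+G_3$\\
$z_1,z_3$ & $z_2:=z_1+G_1$;\ \ test $z_3-z_2\in G_2$;\ \ $z_4:=z_3+G_3$\\
$z_1,z_2$ & test $z_2-z_1\in G_1$;\ \ $z_3:=z_2+G_2$;\ \ $z_4:=z_1+\Z$;\ \ test $z_4-z_3\in G_3$\\
\bottomrule
\end{tabular}
\end{center}
Only the difference of the registers is ever tested. Keep its absolute value in a counter. Keep in the control its sign, its residue modulo $P$, and which register holds which variable. Perform additions in unit steps, and compare with $c$ by subtracting $c$, inspecting the sign, and adding $c$ back. This gives a one-counter automaton with $(nP)^{O(1)}=\Tw_\rho$ states.

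Let an initial phase load an arbitrary difference. Use three weight coordinates to record this difference and the changes of the two registers. By (b) and (a), the reachability relation $R\subseteq\Z^4$ between any two control states of the two-register machine has norm $\Tw_\rho$. Moreover, each $z\in R$ is realized with all register values at most $(\Tw_\rho+\|z\|)^{O(1)}$ in absolute value.

\medskip\noindent\emph{Step 6: conclusion.}
The set $D_V(p,q)$ is obtained from one such relation by fixing the initial values to $0$ and projecting.

For $F_V(p,q)$, consider the block containing the mark. The mark may be a selected meeting $l$, in which case $y=y_l$. Otherwise it lies in some $W_l$-run, in which case $(y-y_{l-1},y_l-y_{l-1})\in F_{W_l}(\cdot,\cdot)$. So $F_V(p,q)$ is a finite union of sets, each defined by a reachability relation, the constraints of one block with one of these two conditions, and a second reachability relation. Now (a) gives (i).

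For (ii), (a) bounds the variables in this definition. Step 5 then bounds the registers at all cuts, and (a) bounds the positions inside each block. Finally, the induction hypothesis bounds the runs into which the constraints are expanded.
\end{proof}

We can now prove the upper bound. Apply Proposition~\ref{prop:bounds} to $V=I$, for which $\rho=r$. By Theorem~\ref{thm:cc} and Lemma~\ref{lem:norm}(a), $\Lambda$ has norm at most $N=\exp_r(p(n))$, for a polynomial $p$ depending only on $\Hc$. An element of $\Lambda$ larger than $N$ requires a positive period. As $\Lambda$ is downward closed, it is unbounded above if and only if $N+1\in\Lambda$.

In that case, Lemma~\ref{lem:norm}(a) gives $(y,x)\in F$ with $x-y=N+1$ and $\|(y,x)\|=\Tw_r$. By Proposition~\ref{prop:bounds}(ii), this pair is realized by a run whose positions have absolute value $\Tw_r$. A nondeterministic algorithm guesses such a run step by step, storing only the current configuration and the position of the mark. This takes space $\Tw_{r-1}$. Hence codiagnosability is in $(r-1)$-$\EXPSPACE$.\qed

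\section{Proof of the lower bound in Theorem~\ref{thm:tame}}
\label{app:lower}

For $r=1$, the claim follows from Theorem~\ref{thm:nonneg}. Let $r\ge2$. We use two known results, which were combined for one-counter systems in \cite{GL}.

\begin{lemma}[\cite{CDL}]\label{lem:crt}
Given the first $t$ primes and the residues modulo these primes of a natural number $K$ smaller than their product, the binary digits of $K$ can be computed in space $O(\log t)$.
\end{lemma}

\begin{lemma}[\cite{HLSVW}, see also \cite{GL}]\label{lem:serial}
For each language in $\PSPACE$, there are a finite automaton, a polynomial $p$, and a logspace-computable function $f$ with values in $\{0,1\}$ such that a string $x$ is in the language if and only if the automaton accepts $f(x,0)f(x,1)\cdots f(x,2^{p(|x|)}-1)$. The second argument of $f$ is written with $p(|x|)$ bits.
\end{lemma}

A \emph{generator of level $0$} is a graph with a source, a target, and integer weights in binary. It generates its set of path sums. A \emph{generator of level $j\ge1$} is a graph with a source and a target that operates an integer counter, initially $0$. Its edges carry the following instructions:
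\begin{itemize}
\item $\add(G)$ adds some element of $G$ to the counter;
\item $\test(G)$ is enabled only if the counter lies in $G$;
\item $\outp(o)$ emits $o\in\{-1,0,1\}$.
\end{itemize}
Each set $G$ is given by a generator of level $j-1$, written out on that edge. The generated set consists of the sums of the outputs along executions from the source to the target.

\begin{lemma}\label{lem:compile}
From a generator of level $r$, one can construct in polynomial time a program over $\Z$ that can reach its target if and only if the generated set is nonempty.
\end{lemma}

\begin{proof}
Let $U_1\subsetneq\dots\subsetneq U_r$ be the joins of $\Hc$, and let $U_0=\emptyset$. By induction on $j$, we translate a generator of level $j$ into a program fragment that uses only subsets of $U_j$. When started with all markers of $U_j$ at the head, the fragment can displace the head by exactly the generated numbers. For $j=0$, it consists of moves.

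For $j\ge1$, write $U_j=A\cup B$ with $A,B\in\Hc$ incomparable, and choose $a\in A\setminus B$ and $b\in B\setminus A$. By Lemma~\ref{lem:joins}, $U_{j-1}\subseteq A\cap B$. So each of $\shift_a$ and $\shift_b$ brings all markers of $U_{j-1}$ to the head, and fragments of level $j-1$ preserve $x_a$ and $x_b$.

We keep the counter as $x_b-x_a$, and the total output as the displacement of $x_a$. The instructions are translated as follows:
\begin{align*}
\add(G)&:\quad\shift_b(0);\ \text{the fragment for }G;\ \meet(B),\\
\test(G)&:\quad\shift_a(0);\ \text{the fragment for }G;\ \meet(B,b,0),\\
\outp(o)&:\quad\shift_a(o);\ \shift_b(o).
\end{align*}
After the target, append $\shift_a(0)$, which brings the head to $x_a$.
\end{proof}

Fix a polynomial $p$ with $p(n)\ge n+2$. For an input string $w$, put $s_1=p(|w|)$ and $s_{j+1}=2^{s_j}$. Call a family of subsets of $\Z$, indexed by $w$, \emph{$j$-simple} if its members have the form
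\[
\{\alpha(y)+\beta(y)z\mid y\in Y,\ z\in\Z\},\qquad Y\subseteq\{0,1\}^{\kappa s_j}.
\]
Here $\kappa$ is a positive integer constant. Membership in $Y$, and the signs and binary digits of $\alpha(y)$ and $\beta(y)$, must be computable from $(w,y)$ in logarithmic space.

A \emph{$j$-machine} is a fixed nondeterministic Turing machine with input $w$, work space $O(s_j)$, and an integer counter $K$, initially $0$. Each step changes $K$ by some $\varepsilon\in\{-1,0,1\}$ and emits some $o\in\{-1,0,1\}$. A noninitial configuration may \emph{assert} a congruence $K\equiv a\pmod q$, with $a$ and $q$ written in designated fields of the work tape. A computation is legal only if all its assertions hold. The machine generates the sums of the outputs of its legal accepting computations.

We say that a family is \emph{available at level $j$} if a generator of level $j$ for its member indexed by $w$ can be constructed in time polynomial in $|w|$.

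\begin{lemma}\label{lem:levels}\leavevmode
\begin{enumerate}[(1)]
\item Every $1$-simple family is available at level $1$.
\item If every $j$-simple family is available at level $j$, then the family generated by any $j$-machine is available at level $j+1$.
\item Every $(j+1)$-simple family is generated by a $j$-machine.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A generator of level $1$ can store polynomially many bits in its counter. It tests them with the sets $G$ from the proof of Theorem~\ref{thm:nonneg}, and changes them by adding $\pm2^i$. So it can simulate a nondeterministic polynomial-space machine with output. Such a machine guesses $y\in Y$ and emits $\alpha(y)$ in unit steps. It then emits $\beta(y)$ or $-\beta(y)$ any number of times.

(2) Encode the configurations of the machine, without $K$, by numbers in $\llb0,M-1\rrb$, where $M=2^{\kappa s_j}$ for a suitable constant $\kappa$. With the usual encoding, the step relation is decidable in logarithmic space from $w$ and the two codes. The assertion $(a(v),q(v))$ of a configuration $v$ is computable in the same space; take $(0,1)$ if there is none.

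The generator holds $u+M^2K$ in its counter, where $u$ is the current configuration. It first adds the code of the initial configuration. A step with output $o$ is simulated by $\outp(o)$, followed by
\begin{align*}
&\add(\{-\bar u+Mu'+M^2\varepsilon\mid\bar u\to u'\text{ is a step with update $\varepsilon$ and output }o\}),\\
&\test(M\Z),\\
&\add(\{v-Mv\mid0\le v<M\}),\\
&\test(\{\bar v+M^2(a(\bar v)+q(\bar v)z)\mid\bar v\text{ is a configuration},\ z\in\Z\}).
\end{align*}
The first test forces $\bar u=u$. After the second addition, the counter is
\[
v+M(u'-v)+M^2(K+\varepsilon).
\]
In the last test, reduction modulo $M$ gives $\bar v=v$, and reduction modulo $M^2$ then gives $v=u'$. So the test succeeds exactly when $v=u'$ and $K+\varepsilon$ satisfies the assertion of $u'$. The counter is then $u'+M^2(K+\varepsilon)$, as required.

Between steps, the target can be entered through the test
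\[
\test(\{u+M^2z\mid u\text{ is accepting},\ z\in\Z\}).
\]
The generator has a constant number of edges, and all sets on them are $j$-simple.

(3) We first show that a $j$-machine can read the binary digits of $K$, as long as $0\le K<2^t$ with $t=s_{j+1}^{O(1)}$. Each of the first $t$ primes has $O(s_j)$ bits and can be computed within the work space. The machine learns $K$ modulo such a prime by guessing the residue and asserting it. It runs the algorithm of Lemma~\ref{lem:crt}, recomputing each prime and residue when it is needed. By composition, it can evaluate any logspace function of $w$ and the $t$ digits of $K$, again in space $O(s_j)$.

Now let $Y,\alpha,\beta$ define a $(j+1)$-simple family. Choose $l=s_{j+1}^{O(1)}$ such that $|\alpha(y)|$ and $|\beta(y)|$ are always less than $2^l$. The machine increments $K$ without output until it chooses to stop, and rejects if $K$ reaches $2^{\kappa s_{j+1}+l}$. It then checks that the lowest $l$ digits of $K$ are zero and that the remaining $\kappa s_{j+1}$ digits form a string $y\in Y$.

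To emit $\alpha(y)$, it increments $K$ until the lowest $l$ digits represent $|\alpha(y)|$, emitting the sign of $\alpha(y)$ at each increment. It then decrements $K$ without output until these digits are zero again. The digits of $y$ are not affected. In the same way, it emits $\beta(y)$ or $-\beta(y)$ any number of times, and accepts.
\end{proof}

By Lemma~\ref{lem:levels} and induction, every $j$-simple family is available at level $j$. Hence the family generated by any $(r-1)$-machine is available at level $r$.

Let $\mathcal L$ be a language in $(r-1)$-$\EXPSPACE$, and choose $p$ such that $\mathcal L$ is decidable in space $s_r=\exp_{r-1}(p(|w|))$. Padding each $w$ to a string $x$ of length $s_r$ gives a language in $\PSPACE$. Apply Lemma~\ref{lem:serial} to this language, and let $t=s_r^{O(1)}$ be the length of the second argument of $f$.

An $(r-1)$-machine can count $K$ from $0$ to $2^t-1$. It evaluates each $f(x,K)$ as in the proof of Lemma~\ref{lem:levels}(3), producing the symbols of $x$ from $w$ on demand. It feeds these values to the finite automaton, and accepts if the automaton does. The set it generates is nonempty if and only if $w\in\mathcal L$.

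By Lemmas~\ref{lem:compile} and~\ref{lem:prog}, we obtain in polynomial time a deterministic automaton over $\uQ$ with architecture $\Hc$ that is codiagnosable if and only if $w\notin\mathcal L$. Since $(r-1)$-$\EXPSPACE$ is closed under complement, codiagnosability is hard for this class.\qed

\end{document}
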